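# The least number of matrix parameters for an exact generalized gradient formula in linear programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear programming; Parametric linear programming; Nondifferentiable programming; Nonsingular bilinear maps

## Abstract

De Wolf and Smeers (2021) described the Clarke generalized gradient of the optimal value of a linear program with respect to all $mn$ matrix coefficients. When the matrix depends on fewer parameters, their formula and the chain rule give only an outer estimate. We ask for the least number of parameters for which some Jacobian, acting on all $m$ constraints, makes this estimate exact for every program with nonempty bounded primal and dual optimal sets and every smooth parametrization with that Jacobian. For $n\ge 2m+1$ and $m\ge148$, this number equals the least $d$ for which a bilinear map $\mathbb R^m\times\mathbb R^{2m-1}\to\mathbb R^d$ without zero divisors exists. For all $m\ge2$ and $n\ge 2m+1$, it is at least $3m-O(\log m)$, and an explicit family of $3m-2$ parameters suffices.

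## 1. Introduction

Consider the optimal value
$$z(A)=\max\{c^Tx:\ Ax=b,\ x\ge0\},\qquad A\in\mathbb R^{m\times n},\tag{1}$$
and assume that the primal and dual optimal sets $X$ and $U$ are nonempty and bounded. The formula of De Wolf and Smeers (2021) reads
$$\partial z(A)=\operatorname{conv}\{-ux^T:\ u\in U,\ x\in X\}.\tag{2}$$
Its practical appeal is that any optimal basis supplies an element of the generalized gradient.

Formula (2) lets all coefficients vary independently. In applications, including the pipe dimensioning problem that motivated it, the matrix depends on a few design parameters. One then combines (2) with the chain rule, and the vector read from an optimal basis may fall outside the generalized gradient.

We study how far the number of parameters can be reduced before this failure becomes unavoidable. Call a Jacobian *exact* if the failure never occurs, whatever the program satisfying the assumption above and whatever the smooth parametrization with that Jacobian. Suppose that no nontrivial combination of the constraints is left unperturbed to first order. For $m\ge2$ and $n\ge2m+1$ we prove three facts.

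- An explicit Jacobian with $3m-2$ parameters is exact, however large $n$ is.
- Every exact Jacobian has at least $m\#(2m-1)$ parameters. Here $r\#k$ is the least target dimension of a bilinear map on $\mathbb R^r\times\mathbb R^k$ without zero divisors.
- This lower bound is attained for every $m\ge148$.

The limit to which (2) can be extended is thus a classical quantity of algebraic topology. Jacobians acting on fewer constraints are treated as well.

Section 2 reviews related work, and Section 3 collects the tools. Section 4 recalls the directional derivative of $z$ and defines exactness. Section 5 proves the bounds. Section 6 returns to gas networks, and Section 7 concludes.

## 2. Chain rules and subdifferentials of optimal value functions

Mills (1956) and Williams (1963) obtained the directional derivative of the value of a matrix game and of a linear program. Freund (1985) studied derivatives with respect to matrix coefficients in the smooth case, and De Wolf and Smeers (2021) extended his formula to (2). For nonlinear programs, Gauvin and Dubeau (1982) bounded the generalized gradient from outside by gradients of the Lagrangian. That bound is inclusion (4) below.

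The standard conditions for equality are those of Clarke (1990, Theorem 2.3.10). One asks that $z$ or $-z$ be regular in Clarke's sense, which is a restriction on the program. The other asks that the parametrization be locally onto, up to closure, which takes $mn$ parameters. We know of no earlier lower bound on the number of parameters, and of no exact family whose size is independent of $n$.

Stechlinski, Khan, and Barton (2018) compute generalized derivatives of parametric programs under conditions that make the solution locally unique. Hladík (2023) measures worst-case sensitivity under a given perturbation pattern. More recently, Boveroux, Carvalho, Lodi, and Louveaux (2026) analyze the complexity of optimizing the value over a scalar matrix parameter.

Several of our tools are borrowed. Taking directional derivatives repeatedly is the idea behind the lexicographic derivative of Nesterov (2005), and our use of it resembles the facial reduction of Borwein and Wolkowicz (1981). The neighborliness of the moment curve is classical and was used for sparse recovery by Donoho and Tanner (2005). The argument on products of polynomials is familiar from linear versions of Kneser's theorem (Hou, Leung, and Xiang, 2002). The topological estimates of $r\#k$ are due to Hopf (1941), Stiefel (1941) and Davis (1984). The exact value of $r\#k$ is not known in general; see Domínguez and Lam (2018).

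## 3. Basic definitions and properties

**Definition 3.1.** The *generalized gradient* $\partial f(t)$ of a locally Lipschitz function is the convex hull of the limits of $\nabla f(t_\nu)$, where $t_\nu\to t$ through points of differentiability.

Its support function is the generalized directional derivative $f^0(t;\cdot)$, and its graph is closed (Clarke, 1990). We write $f'(t;\cdot)$ for the ordinary directional derivative.

**Proposition 3.1.** *Let $f$ be locally Lipschitz. If $g=f'(t;\cdot)$ exists, then $\partial g(0)\subset\partial f(t)$. If $f$ is positively homogeneous, then $\partial f(t)\subset\partial f(0)$ for all $t$.*

**Proof.** We have $g(a+h)-g(a)\le f^0(t;h)$ for all $a,h$, so $g^0(0;h)\le f^0(t;h)$. For the second claim, let $\lambda\downarrow0$ in $\partial f(t)=\partial f(\lambda t)$. □

**Definition 3.2.** A bilinear map $\psi:\mathbb R^r\times\mathbb R^k\to\mathbb R^d$ is *nonsingular* if $\psi(u,y)=0$ implies $u=0$ or $y=0$. The least $d$ for which such a map exists is denoted $r\#k$.

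Clearly $r\#k\ge k$, and multiplication of polynomials gives $r\#k\le r+k-1$.

**Proposition 3.2** (Hopf, Stiefel, Davis). *Let $m\ge2$, $1\le r\le m$ and $k=2m-1$.*

*(a) If $\binom{r+k-2}{r-1}$ is odd, then $r\#k=r+k-1$.*

*(b) In all cases, $r\#k\ge r+k-2-6\lceil\log_2m\rceil$.*

**Proof.** By the Hopf–Stiefel theorem, a nonsingular map into $\mathbb R^d$ forces $\binom di$ to be even for $d-k<i<r$. This gives (a).

For (b) we use Davis (1984, Theorem 1.4), in the form given by Dugger and Isaksen (2008, Proposition 2.4 and Theorem 2.7). Let $N=p+q-3s>\max(p,q)$ with $s\ge0$, and suppose that a nonsingular map $\mathbb R^{2p+1}\times\mathbb R^{2q+1}\to\mathbb R^{2N}$ exists. Then, in $\mathbb Z[\tau]/(\tau^{3s+1})$, the element $\sum_i(-1)^i\binom N{p-i}\tau^i$ is an integer combination of
$$2^{\lfloor i/2\rfloor+1}\tau^i(1-\tau)^{-\lceil i/2\rceil}\quad(0\le i\le2s),\qquad 2^{3s+1-i}\tau^i\quad(2s<i\le3s).$$
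Multiply by $(1-\tau)^s$ and take the coefficient of $\tau^{2s}$. The generator with $i=2s$ gives $2^{s+1}$, and the others give $0$. The element gives $\binom{N+s}{p-s}$, which must therefore be divisible by $2^{s+1}$.

Take $p=\lfloor(r-1)/2\rfloor$, $q=m-1$ and $s=\lceil\log_2m\rceil$. If $p\le3s$, then (b) follows from $r\#k\ge k$. Otherwise $N>\max(p,q)$. A prime power dividing $\binom{N+s}{p-s}$ is at most $N+s<2^{s+1}$, so no such map exists. Hence $r\#k\ge2N+1\ge r+k-2-6s$. □

## 4. Directional derivative of the optimal value function

The dual of (1) is $\min\{b^Tu:A^Tu\ge c\}$. We call the program *regular* if its primal and dual optimal sets $X(A)$ and $U(A)$ are nonempty and bounded. We recall two known results.

**Proposition 4.1** (Williams, 1963; Robinson, 1977). *If the program is regular at $A$, it is regular at all nearby matrices, with uniformly bounded optimal sets. The function $z$ is Lipschitz near $A$, and*
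$$z'(A;D)=\max_{x\in X(A)}\ \min_{u\in U(A)}\ (-u^TDx).\tag{3}$$

By the optimality conditions, limits of optimal solutions for matrices tending to $A$ are optimal for $A$.

For a bilinear map $\psi$ and polytopes $Y,P$, put $g_{Y,P}(t)=\max_{y\in Y}\min_{u\in P}t^T\psi(u,y)$.

**Proposition 4.2** (Mills, 1956). *Let $Y_t$ and $P_t$ be the polytopes of optimal strategies in this game at $t$. Then $g_{Y,P}'(t;\cdot)=g_{Y_t,P_t}$.*

Now let $E=(E_1,\dots,E_d)$ be a family of $m\times n$ matrices, and set
$$E(t)=\sum_lt_lE_l,\qquad\varphi(u,x)=(u^TE_lx)_{l=1}^d.$$
The *row rank* of $E$ is the rank of the block matrix $[E_1|\cdots|E_d]$. It equals $m$ when no nontrivial combination of the constraints is left unperturbed.

A *parametrization with Jacobian $E$* is a continuously differentiable map $A(t)=A+E(t)+o(|t|)$. Put $f(t)=z(A(t))$. For a regular program, applying (3) at the differentiability points of $f$ and passing to the limit gives
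$$\partial f(0)\subset\operatorname{conv}\{-\varphi(u,x):\ u\in U(A),\ x\in X(A)\}.\tag{4}$$
The right-hand side is what (2) and the chain rule predict.

**Definition 4.1.** The family $E$ is *exact* if (4) is an equality for every regular program of size $m\times n$ and every parametrization with Jacobian $E$. We denote by $\delta(m,n,r)$ the least size $d$ of an exact family of row rank $r$.

## 5. The size of exact families

The basic obstruction appears in the program
$$f(t)=\max\{-\sigma_-:\ tx+\sigma_+-\sigma_-=0,\ 1\le x\le2,\ \sigma_\pm\ge0\}=-\max(t,0).$$
Here $\partial f(0)=[-1,0]$, while (4) predicts $[-2,0]$. The optimal solution $x=2$ is hidden behind $x=1$, on which the perturbation acts in the same direction but less strongly. The lower bound will show that too few parameters always allow one solution to hide another.

For the upper bounds, let $k=2m-1$ and $\varepsilon>0$. Let $T$ be the $k\times n$ matrix with entries $(\varepsilon j)^i$, where $0\le i\le k-1$ and $1\le j\le n$. Let $\pi:\mathbb R^m\to\mathbb R^r$ keep the first $r$ coordinates. A nonsingular map $\psi:\mathbb R^r\times\mathbb R^k\to\mathbb R^d$ then defines a family of row rank $r$ through
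$$\varphi(u,x)=\psi(\pi u,Tx).\tag{5}$$
We need two propositions about these families. The first is the classical neighborliness property.

**Proposition 5.1.** *If $\zeta\in\mathbb R^n$ has at most $\sigma$ negative entries and $\sum_jj^i\zeta_j=0$ for $0\le i\le2\sigma$, then $\zeta=0$.*

**Proof.** Pairing $\zeta$ with the polynomial $\prod_{j:\zeta_j<0}(\tau-j)^2$ shows that it has no positive entry. The equation for $i=0$ finishes the proof. □

**Proposition 5.2.** *Let $\psi$ be nonsingular, and suppose that the family (5) is not exact. Then there are vectors $x,x'\ge0$ in $\mathbb R^n$, vectors $u,w\in\mathbb R^r$, and subspaces $V\subset\mathbb R^k$, $W\subset\mathbb R^r$ with the following properties, where $y=Tx$ and $v=T(x'-x)$.*

*(i) The vector $x$ has at most $m-\dim W$ nonzero entries.*

*(ii) We have $v\in V$, $w\in W$ and $\psi(u,v)=\psi(w,y)$. The vectors $y,v$ are linearly independent, and so are $u,w$.*

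*(iii) We have $\psi(W,V)\subset S$, where $S=\psi(u,V)+\psi(W,y)$.*

**Proof.** Take a regular program and a parametrization for which (4) is strict. Let $X,U$ be the optimal sets, and put $Y=TX$, $P=-\pi U$ and $g=g_{Y,P}$. By (3), $g=f'(0;\cdot)$, so $\partial g(0)\subset\partial f(0)$. Hence there are a vertex $x$ of $X$ and a vertex $u$ of $P$ with
$$\psi(u,y)\notin\partial g(0),\qquad y=Tx.\tag{6}$$

1. *The position of $y$.* If $P$ were a point, $g$ would be the support function of $\psi(u,Y)$, contradicting (6). So $\dim U\ge\dim P\ge1$. If $b=0$, then $X=\{0\}$ and $g=0$, again contradicting (6). So $b$, $x$ and $y$ are nonzero.

   The columns of $A$ in the support of $x$ are independent. By complementary slackness they are orthogonal to $U-U$. Therefore
   $$|\operatorname{supp}x|\le m-\dim U\le m-1.\tag{7}$$
   If $x''\in X$ and $Tx''=\lambda y$, Proposition 5.1 gives $x''=\lambda x$, and $b\ne0$ gives $\lambda=1$. It follows that $y$ is a vertex of $Y$ and that $Y\cap\mathbb Ry=\{y\}$.

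2. *A minimal subgame.* Consider all pairs of polytopes with $y\in Y'\subset Y$, $u\in P'\subset P$ and $\partial g_{Y',P'}(0)\subset\partial g(0)$. Choose one for which the affine hull of $\psi(P',Y')$ has least dimension. This dimension is positive by (6).

   Let $C_Y$ and $C_P$ be the cones generated by $Y'-y$ and $P'-u$. Both are pointed. Let $V$ and $W$ be their spans, so that (7) gives (i). The direction space of the affine hull is $L=S+\operatorname{span}\psi(W,V)$. Consider the polyhedral cone
   $$C=\psi(C_P,y)-\psi(u,C_Y)\subset S.$$
   Let $t$ be nonnegative on $C$. Then $(y,u)$ is a saddle point of the game on $Y'\times P'$ at $t$, so $y\in Y'_t$ and $u\in P'_t$. By Propositions 4.2 and 3.1, $(Y'_t,P'_t)$ is one of the pairs under consideration. By minimality, $\psi(P'_t,Y'_t)$ and $\psi(P',Y')$ have the same affine hull. The payoff $t^T\psi$ is constant on pairs of optimal strategies, so $t$ vanishes on $L$.

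   Farkas' lemma now gives $L\subset C$. Thus $C=S=L\ne\{0\}$, which proves (iii).

3. *The relation.* Since $C$ is a subspace, $0$ lies in its relative interior. Hence $\psi(u,v)=\psi(w,y)$ for some $v$ and $w$ in the relative interiors of $C_Y$ and $C_P$. After scaling both, $v=T(x'-x)$ with $x'\in X$.

   A pointed cone with $0$ in its relative interior is $\{0\}$. If $v=0$, nonsingularity gives $w=0$, so $V=W=\{0\}$ and $S=\{0\}$. If $u=0$, it gives $w=0$, so $W=\{0\}$ and again $S=\{0\}$. Hence $u$ and $v$ are nonzero.

   Since $y+v\in Y$, step 1 shows that $v\notin\mathbb Ry$. Finally, $w=\lambda u$ would give $\psi(u,v-\lambda y)=0$, which is impossible. This proves (ii). □

We can now state the main result.

**Theorem 5.1.** *Let $m\ge2$, $1\le r\le m$ and $k=2m-1$.*

1. *Let $n\ge2m+1$ and $d<r\#k$. For every family $E$ of $d$ matrices with row rank $r$, there are a regular program, an optimal basis with solutions $(x,u)$, and a parametrization with Jacobian $E$ such that $-\varphi(u,x)\notin\partial f(0)$. The parametrization is polynomial of degree at most two.*

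2. *For every $n$, the family with $r+2m-2$ parameters given by*
$$E(t)_{ij}=\sum_{h=0}^{2m-2}t_{i+h}\,j^h\quad(i\le r),\qquad E(t)_{ij}=0\quad(i>r)\tag{8}$$
*is exact and has row rank $r$.*

3. *For every $n$, there is an exact family of row rank $r$ and size $\max\{r\#k,\ k+\lceil2(r-1)/3\rceil\}$.*

**Proof.**

**1. The lower bound.** Restrict $\varphi(u,v)$ to vectors $u$ in the column space of $[E_1|\cdots|E_d]$ and vectors $v$ supported on the first $k$ coordinates. Since $d<r\#k$, this map is singular. So there are $u$ and $v\ne0$ with $\varphi(u,v)=0$ and $\varphi(u,\cdot)\ne0$.

Multiplying the constraints by a fixed invertible matrix changes neither $f$ nor the vectors in (4). We may therefore assume $u=e_1$. Write $Mx=\varphi(e_1,x)$, so that $M\ne0$ and $Mv=0$.

*(a) Two vectors with the same image.* We claim that there are index sets $J\subsetneq B$, with $|J|=m-1$ and $|B|\le n-2$, and nonnegative vectors $\bar x,x^\circ$ such that
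$$\operatorname{supp}\bar x=J,\qquad\operatorname{supp}x^\circ=B,\qquad Mx^\circ=M\bar x=:\xi\ne0.\tag{9}$$

Suppose first that some column $j$ of $M$ is zero. Replace $v$ by $e_j$, choose $J\not\ni j$ containing a nonzero column of $M$, and put $B=J\cup\{j\}$.

Otherwise, change the sign of $v$ if necessary so that it has at least one positive entry and at most $m-1$ negative entries. Choose $B\supset\operatorname{supp}v$ of size $\max(m,|\operatorname{supp}v|)$. At most $m-1$ indices $j\in B$ have $v_j\le0$; choose $J\subset B$ containing them.

In both cases, take $\bar x$ with large positive entries on $J$ and $M\bar x\ne0$, and put $x^\circ=\bar x+v$. This proves the claim. From now on we regard these vectors as elements of $\mathbb R^B$ and restrict $M$ to $\mathbb R^B$.

*(b) The program.* Choose a subspace $K\subset\mathbb R^B$ with
$$\bar x,x^\circ\in K,\qquad\dim K=|B|-m+2,\qquad K\cap\mathbb R^J=\mathbb R\bar x.\tag{10}$$
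One such subspace is spanned by $\bar x$, $x^\circ$ and all but one of the $e_j$, $j\in B\setminus J$. For $\rho>0$ put
$$\ell(x)=\frac{\sum_{j\in B}x_j}{\sum_{j\in B}\bar x_j}+\rho\sum_{j\in B\setminus J}x_j,\qquad X=\{x\in K:\ x\ge0,\ \ell(x)=1\}.$$
The vertices of $X$ are the normalized extreme rays of $K\cap\mathbb R^B_+$. One is $\bar x$, and the others tend to $0$ as $\rho\to\infty$. Fix $\rho$ so large that $\lambda=1/\ell(x^\circ)<1$ and
$$\xi^TMx<|\xi|^2\quad\text{for all }x\in X\setminus\{\bar x\}.\tag{11}$$

Write the affine set $\{x\in K:\ell(x)=1\}$ as $Hx=h$, where $H$ has $m-1$ rows. By (10) the square submatrix $H_J$ is invertible, so $H$ has a right inverse $H^+$.

Name two variables outside $B$ as $\sigma_+$ and $\sigma_-$, and let $I$ index the remaining ones. Consider the program in nonnegative variables
$$\max\Big\{-\sigma_--\sum_{j\in I}x_j:\ \ \sigma_+-\sigma_-=0,\ \ Hx_B=h\Big\}.$$
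Its value is $0$, and its primal optimal set is $X$, padded with zeros.

A dual optimal solution $(\mu,\eta)$ satisfies $0\le\mu\le1$, $H^T\eta\ge0$ and $h^T\eta=0$. Since $X$ contains the strictly positive point $\lambda x^\circ$, we get $H^T\eta=0$ and hence $\eta=0$. So $U=[0,e_1]$, and the program is regular. The basis $J\cup\{\sigma_-\}$ is optimal, with solutions $(\bar x,e_1)$. It gives the vector $-\xi$ in (4).

*(c) The parametrization.* On the columns $B$, let $\alpha^T=t^TM$ be the first row of $E(t)$, and let $F$ consist of the other rows. Put $G=\mathrm{Id}+H^+F$. Let $A(t)$ equal $A+E(t)$ outside the columns $B$, and let
$$A_B(t)=\begin{pmatrix}\alpha^T\\H\end{pmatrix}G=\begin{pmatrix}\alpha^T+\alpha^TH^+F\\H+F\end{pmatrix}.\tag{12}$$
This parametrization has degree at most two and Jacobian $E$.

*(d) The contradiction.* Suppose that $-\xi\in\partial f(0)$. Then $\liminf f'(t;-\xi)\ge|\xi|^2$ along some sequence $t\to0$. Let $x_t$ attain the maximum in expression (3) for this derivative, and let $u_t$ be any dual optimal solution at $t$.

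Every cluster point $(x,\mu e_1)$ of $(x_t,u_t)$ satisfies $\mu\,\xi^TMx\ge|\xi|^2$. By (11), $x_t\to\bar x$ and $u_t\to e_1$, whatever the choice of $u_t$. In particular, $0$ is eventually not dual optimal. It is always dual feasible, since $c\le0$. Hence $f(t)<0$ far enough along the sequence.

Write $u_t=\mu_t(1,\eta_t)$ with $\mu_t>0$. Then $\gamma=-h^T\eta_t>0$. The scaled dual slack
$$s=G^T(\alpha+H^T\eta_t)$$
is nonnegative, and it vanishes on $J$ because $x_t$ is positive there. Moreover,
$$s^TG^{-1}x=\alpha^Tx-\gamma\qquad\text{whenever }Hx=h.\tag{13}$$

Let $\bar x_t$ be the vector supported on $J$ that solves $(H+F)\bar x_t=h$. Then $HG\bar x_t=h$, so $G\bar x_t\in K$. Also $G\bar x_t\to\bar x$, and (13) gives $\alpha^TG\bar x_t=\gamma$. For each fixed strictly positive $x\in X$, we eventually have $G^{-1}x>0$. Thus (13) yields
$$\alpha^Tx\ \ge\ \alpha^TG\bar x_t\ >\ 0.$$

Normalize the restriction of $\alpha$ to $K$ and pass to a convergent subsequence. The limit is a nonzero linear form $\beta$ on $K$. Strictly positive points are dense in $X$, so
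$$\beta(x)\ge\beta(\bar x)\ge0\qquad(x\in X).$$
By (9), $\beta(x^\circ)=\beta(\bar x)$. Taking $x=\lambda x^\circ$ gives $\lambda\beta(\bar x)\ge\beta(\bar x)$, hence $\beta(\bar x)=0$. So $\beta$ is nonnegative on $X$ and vanishes at the relative interior point $\lambda x^\circ$. It therefore vanishes on $X$, which spans $K$. This is a contradiction.

**2. The explicit family.** Family (8) is (5) with $\varepsilon=1$ and with $\psi$ the multiplication of polynomials of degrees less than $r$ and $k$. Suppose that it is not exact, and apply Proposition 5.2.

By (ii), the rational function $\theta=v/y=w/u$ is not constant. By (iii),
$$\theta S=\theta(uV+Wy)=wV+Wv\subset S.$$
The space $S$ is nonzero and finite dimensional, so $\theta$ satisfies a nonzero polynomial equation with real coefficients. A nonconstant rational function cannot do so.

**3. The smaller family.** Let $d=k+\nu$ be the stated size. Then $\nu\le r-1$ and $3\nu\ge2r-2$. If $\nu=r-1$, part 2 applies. Assume therefore that $\nu\le r-2$, and put $\sigma=m-1-\nu\ge1$.

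Number the coordinates of $\mathbb R^k$ from $0$. Let $y_0$ be the coordinate vector of index $0$, and let $Z$ be the span of those of indices $1,\dots,2\sigma$.

*(a) The choice of $\psi$.* We claim that almost every bilinear map $\psi:\mathbb R^r\times\mathbb R^k\to\mathbb R^d$ has the following two properties.

- **(G1)** If $\widehat W\subset\mathbb R^r$ has dimension $p$ with $2\le p\le\nu+1$, and $\widehat V\ni y_0$ has dimension $q\ge2$, then $\psi(\widehat W,\widehat V)$ spans a space of dimension at least $p+q-1$.
- **(G2)** We have $\psi(u,v)\ne\psi(w,y_0)$ for all $u\ne0$, $v\in Z\setminus\{0\}$ and $w\in\mathbb R^r$.

For each property we count the possible witnesses of failure. Each witness imposes linear conditions on $\psi$. If their number exceeds the dimension of the manifold of witnesses, the maps that fail form a null set.

For (G1), put $\omega=p+q-2$, and note that $d-\omega\ge k-q+1$. A witness consists of $\widehat W$, $\widehat V$ and an $\omega$-dimensional subspace of $\mathbb R^d$ containing $\psi(\widehat W,\widehat V)$. Such triples of subspaces form a manifold of dimension
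$$p(r-p)+(q-1)(k-q)+\omega(d-\omega),$$
and each imposes $pq(d-\omega)$ independent conditions. Since $pq-\omega=(p-1)(q-1)+1$,
$$\begin{aligned}(pq-\omega)(d-\omega)-(q-1)(k-q)&\ge[(p-2)(q-1)+1](k-q)+(p-1)(q-1)+1\\&\ge(p-1)(k-1)+1\\&>p(r-p).\end{aligned}$$
The last step uses $p-1\ge p/2$ and $k-1\ge2r-2$.

For (G2), take $u$ and $v$ of unit length. The witnesses $(u,v,w)$ form a manifold of dimension $2r+2\sigma-2$. Each imposes $d$ independent conditions, because $u\otimes v-w\otimes y_0\ne0$. The inequality $2r+2\sigma-2<d$ is equivalent to $3\nu\ge2r-2$. This proves the claim.

The nonsingular maps form an open set, which is nonempty since $d\ge r\#k$. Fix a nonsingular $\psi$ satisfying (G1) and (G2). We show that (5) is exact for small $\varepsilon$. If it is not, Proposition 5.2 supplies data for each member of a sequence $\varepsilon\to0$. Since $x\ge0$, we have $y/|y|\to y_0$ along this sequence.

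*(b) The vector $x$ is sparse.* Put $\widehat W=W+\mathbb Ru$ and $\widehat V=V+\mathbb Ry$. Along a subsequence their dimensions $p,q\ge2$ are constant and the subspaces converge.

By (iii), the span of $\psi(\widehat W,\widehat V)$ is the image of the linear map
$$\widehat V\times\widehat W\to\mathbb R^d,\qquad(v',w')\mapsto\psi(u,v')-\psi(w',y).$$
Its kernel contains the independent vectors $(y,u)$ and $(v,w)$. So the span has dimension at most $p+q-2$. This bound persists in the limit, and the limit of $\widehat V$ contains $y_0$. Property (G1) forces $p\ge\nu+2$. Hence $\dim W\ge\nu+1$, and by (i) the vector $x$ has at most $\sigma$ nonzero entries.

*(c) The limit relation.* Choose $\lambda$ so that the entries of $\zeta=x'-\lambda x$ sum to zero. By (ii), $\zeta\ne0$ and
$$\psi(u,T\zeta)=\psi\big(w+(1-\lambda)u,\ y\big).\tag{14}$$
The vector $\zeta$ has at most $\sigma$ negative entries, and the unit vectors with this property form a compact set.

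By Proposition 5.1, some coordinate of $T\zeta$ with index in $\{1,\dots,2\sigma\}$ has absolute value at least $c_0\varepsilon^{2\sigma}|\zeta|$, where $c_0>0$ does not depend on $\varepsilon\le1$. Coordinate $0$ vanishes, and the coordinates beyond $2\sigma$ are $O(\varepsilon^{2\sigma+1}|\zeta|)$. So every cluster point of $T\zeta/|T\zeta|$ lies in $Z$.

Rescale (14) so that $u$, $T\zeta$ and $y$ become unit vectors. The remaining argument stays bounded, by nonsingularity. Passing to the limit contradicts (G2). □

**Corollary 5.1.** *Let $m\ge2$, $1\le r\le m$ and $n\ge2m+1$. Then*
$$r+2m-3-6\lceil\log_2m\rceil\ \le\ r\#(2m-1)\ \le\ \delta(m,n,r)\ \le\ r+2m-2.$$
*Moreover, $\delta(m,n,r)=r\#(2m-1)$ if $\binom{r+2m-3}{r-1}$ is odd or if $r\ge18\lceil\log_2m\rceil+4$. In particular,*
$$\delta(m,n,m)=m\#(2m-1)\qquad\text{for all }m\ge148.$$

**Proof.** Combine Theorem 5.1 with Proposition 3.2. Put $s=\lceil\log_2m\rceil$. The condition $r\ge18s+4$ gives $r-2-6s\ge2(r-1)/3$, so the maximum in part 3 equals $r\#k$. For $r=m$, this condition holds whenever $m\ge148$. □

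For example, let $r=m$. If the binary expansion of $m-1$ has no two adjacent ones, the binomial coefficient is odd and the explicit family (8) is optimal. For $m=2,3,5,6,9$ the least sizes are therefore $4,7,13,16,25$.

Family (8) is not always optimal. When $8$ divides $m$, multiplication of polynomials with octonion coefficients gives $m\#(2m-1)\le3m-8$. For such $m\ge24$, part 3 gives an exact family of size at most $3m-8$.

The upper bounds hold for every smooth parametrization, whereas the counterexample (12) contains a quadratic term. For most families of row rank $m$, this term can be removed.

**Proposition 5.3.** *Let $m\ge2$, $n\ge4m-2$ and $2\le d<m\#(2m-1)$. For almost every family $E$ of $d$ matrices, there is a regular program for which (4) is strict with $A(t)=A+E(t)$.*

**Proof.** The map $(E,u,v)\mapsto\varphi(u,v)$ is a submersion where $u,v\ne0$, already through its dependence on $E$. By Sard's theorem, for almost every $E$ and every index set $I$, zero is a regular value of $\varphi$ on $(\mathbb R^m\setminus\{0\})\times(\mathbb R^I\setminus\{0\})$. Since $d(m-1)\ge m$, we may also assume that $\varphi(u,\cdot)$ is nonzero on $\mathbb R^J$ whenever $u\ne0$ and $|J|=m-1$.

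Let $B$ consist of the first $4m-4$ columns. As in part 1, take a zero $(u,v)$ with $v$ supported on the first $k$ columns and having at most $m-1$ negative entries. By the implicit function theorem, there is a nearby zero in which the vanishing entries of $v$ on $B$ have become positive. As before, this gives (9).

Now $\dim K=3m-2\ge d+1$. So a generic $K$ satisfying (10) has $M(K)=M(\mathbb R^B)$. Consequently $|\alpha|$ is bounded by a constant times the norm of its restriction to $K$.

The affine parametrization is (12) with $\alpha$ replaced by $G^{-T}\alpha=\alpha+O(|t||\alpha|)$. The normalized restrictions of these two forms to $K$ have the same cluster points. Hence $\beta(x^\circ)=\beta(\bar x)$ still holds, and step (d) applies unchanged. □

## 6. Practical application

In the pipe dimensioning model of De Wolf and Smeers (2021), each diameter enters its own pressure loss constraint. The family therefore has $d=r\le m<2m-1$. For $n\ge2m+1$, Theorem 5.1 shows that no such family is exact. The validity of the chain rule must then depend on the data of the network, and it can fail on four nodes.

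Take arcs $o\to a$, $a\to e$, $o\to b$ and $b\to e$, with conductances $\kappa_1,\dots,\kappa_4$ near $1$. Linearize the flow law by one piece, so that each flow equals the conductance times the drop in squared pressure.

Node $b$ has zero net supply and a fixed squared pressure. Relative to it, the squared pressure is $\Delta\in[1,2]$ at $o$ and $\eta\ge0$ at $a$. The only cost is the supply $s\ge0$ at node $a$, and all other bounds are inactive. Eliminating the flows and the pressure at $e$ gives the operating cost
$$Q(\kappa)=\min\Big\{s:\ s=(\kappa_1+\kappa_2)\eta+\Big(\frac{\kappa_2\kappa_3}{\kappa_4}-\kappa_1\Big)\Delta,\ \ 1\le\Delta\le2,\ \ \eta,s\ge0\Big\}.$$
Thus $Q(\kappa)=\max\{0,\kappa_2\kappa_3/\kappa_4-\kappa_1\}$. At $\kappa=(1,1,1,1)$ this program is regular, and
$$\partial Q=\{\lambda(-1,1,1,-1):\ 0\le\lambda\le1\}.$$
The basis with $s$ basic, $\eta=0$ and $\Delta=2$ is optimal. The chain rule turns it into $2(-1,1,1,-1)$, which does not belong to $\partial Q$.

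## 7. Conclusions

The formula of De Wolf and Smeers does not need $mn$ independent coefficients. For regular programs it remains exact along an explicit family of $3m-2$ parameters acting on all constraints. When $n\ge2m+1$, no such family with fewer than $m\#(2m-1)$ parameters is exact for all smooth parametrizations, and this bound is attained for every $m\ge148$.

Two questions are left open. For row rank $m$, our bounds differ for some values $m<148$, the first being $m=4$. We also do not know whether the lower bound holds for every family, rather than almost every family, when only affine parametrizations are allowed.
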